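# Stochastic Optimal Control with Fewer Controls than States: A System of PDEs for the Optimal Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract** Josa-Fombellida and Rincón-Zapatero characterized smooth interior optimal feedbacks by a system of PDEs, for uncontrolled diffusion and at least as many controls as states. We give a necessary and sufficient system of finite order for any number of controls and states, with no controllability hypothesis. The horizon is finite, and the generator is a reference operator plus a control-dependent combination of fixed operators. Their coefficients are built from a Noetherian ring of bounded analytic functions. The reference drift may have a linear part, and the reference covariance is uniformly positive on a fixed subspace and zero on its complement. We treat sufficiently smooth feedbacks, with possibly controlled diffusion. We also treat Borel feedbacks when the noise is uncontrolled and nondegenerate and the controlled part of the drift is bounded. For interior controls that enter affinely, the feedback is the only unknown; otherwise a multiplier may remain. Counterexamples show that analyticity cannot be weakened to smoothness, that the dimensions do not bound the order, and that the multiplier cannot always be removed.

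**Keywords** Optimal stochastic control · Optimal feedback · Differential elimination · Parabolic system · Holmgren uniqueness

## 1 Introduction

The classical conditions of stochastic control describe an optimal feedback through an auxiliary object. Dynamic programming uses the value function $V$ [1], and the maximum principle uses the adjoint process [2]. Josa-Fombellida and Rincón-Zapatero [3] showed that the auxiliary object can sometimes be eliminated. They solve the first-order condition for the adjoint variable and obtain a system of PDEs for the feedback, which is necessary for optimality and, with a maximum condition, sufficient. They list four limitations:

(i) the diffusion coefficient does not depend on the control;

(ii) the control is interior;

(iii) the feedback is of class $C^{1,2}$;

(iv) the number $m$ of controls is at least the number $n$ of states.

The last one is the main obstacle, since for $m<n$ the first-order condition does not determine the adjoint variable. Remark 3.2 of [3] suggests taking $n-m+1$ Itô differentials, and leaves the case open.

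This paper settles that case for a class of analytic systems. We write the generator as $P+\sum_j\theta_j(t,x,u)B_j$ and construct, from $P$ and the $B_j$ alone, a system of finite order that characterizes optimality (Theorems 3.1 and 4.1, Corollary 4.1). The coefficients of these operators must satisfy the analyticity Assumption A1, and the noise in $P$ must have constant range (Assumption A2). The rewards need not be analytic. Under these assumptions:

- The numbers $m$ and $n$ are arbitrary. If the drift and covariance are affine in an interior control, the feedback is the only unknown. This holds even when $V_x$ cannot be recovered from it.
- For sufficiently smooth feedbacks, the diffusion may be controlled and degenerate.
- Control constraints are allowed, at the price of a multiplier.
- For uncontrolled nondegenerate noise and a bounded controlled drift, the feedback need only be Borel.

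For smooth coefficients, Proposition 4.2 gives a characterization under a bracket condition. It recovers the system of [3] for smooth data. Proposition 5.1 shows that without some additional condition no local characterization exists.

The closest earlier results are [3] and its extensions to one-dimensional Mayer problems with controlled diffusion [4] and to games [5]. The deterministic antecedent, based on repeated differentiation of the first-order condition, is due to Bourdache-Siguerdidjane and Fliess [6]. Barbu, Benazzoli and Di Persio [7] use a closed equation for $V_{xx}$ in a scalar volatility control problem. The conditions of Pedregal [8] and Lorig [9] retain an adjoint field as an unknown. The mild form of the Bellman equation [10] yields a closed equation for a directional gradient of $V$, but that equation is nonlocal. We know of no earlier local characterization for general stochastic systems with $m<n$.

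Two of our tools are classical. One is the Noetherian property of filtered rings of differential operators [11]; see [12] for their use in linear control theory. The other is the proof of Holmgren's theorem in scales of analytic functions [13], which we combine with exponential Fourier weights as in [14]. What is new is their use to close the optimality conditions and to prove that the closed system has no spurious solutions.

Section 2 states the problem. Sections 3 and 4 give the necessary and the sufficient conditions. Section 5 contains the counterexamples, and Sect. 6 concludes.

## 2 Control Problem

Let $0<T<\infty$ and $\mathcal O=[0,T]\times\mathbb R^n$. We write $\partial_i=\partial/\partial x_i$, $[A,A']=AA'-A'A$, and $g^\phi(t,x)=g(t,x,\phi(t,x))$. The class $\mathcal P^k$ consists of the functions on $\mathcal O$ whose $x$-derivatives of orders $0,\dots,k$ are continuous and of polynomial growth, uniformly in $t$. The class $\mathcal P^\infty$ consists of the smooth functions all of whose derivatives have polynomial growth. The letter $K$ denotes constants.

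The control region is a Borel set $U\subset\mathbb R^m$. The state and the criterion to be maximized are

$$d\xi=f(s,\xi,u)\,ds+\sigma(s,\xi,u)\,dw,\qquad \xi(t)=x,\tag{1}$$

$$J(t,x;u)=\mathbb E\Big\{\int_t^T L(s,\xi,u)\,ds+S(\xi(T))\Big\},\tag{2}$$

where $f,\sigma,L,S$ are continuous. A control is *admissible* if it is a progressively measurable $U$-valued process, given with a weak solution of (1), such that $\mathbb E\int_t^T|L|\,ds<\infty$ and $\sup_s|\xi(s)|$ has all moments. The supremum of (2) is $V(t,x)$.

We suppose that the generator $\mathcal A^u=\partial_t+f\cdot\nabla+\frac12\operatorname{Tr}(\sigma\sigma^{\rm T}\nabla^2)$ has the form

$$\mathcal A^u=P+\sum_{j=1}^r\theta_j(t,x,u)B_j,\qquad P=\partial_t+b\cdot\nabla+\tfrac12\operatorname{Tr}(a\nabla^2),\quad a=\sigma_0\sigma_0^{\rm T}.\tag{3}$$

Here $\theta$ is continuous, and $b$, $\sigma_0$ and the $B_j$ do not depend on $u$. Each $B_j$ is a differential operator in $x$ of order at most two, with no term of order zero. We write $B$ for the column of the $B_j$.

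The setting of [3] corresponds to $b=0$, $B=\nabla$ and $\theta=f$. If $f$ and $\sigma\sigma^{\rm T}$ are affine in $u$, one takes $r=m$ and $\theta=u$.

**Assumption A1** There is a Noetherian $\mathbb R$-algebra $R$ of smooth functions on $\mathcal O$, containing the constants and closed under $\partial_t,\partial_1,\dots,\partial_n$, such that:

(a) each $c\in R$ satisfies $|\partial_x^\alpha c|\le K_c^{|\alpha|+1}\alpha!$ on $\mathcal O$ for all $\alpha$;

(b) $b=\Lambda(t)x+b_0$, and the entries of $\Lambda$, $b_0$ and $\sigma_0$ belong to $R$;

(c) the coefficients of the $B_j$ are polynomials in $x$ with coefficients in $R$.

One can take for $R$ any algebra generated by finitely many bounded functions whose first derivatives are polynomials in the generators. Typical generators are $t$, $\sin x_i$, $\cos x_i$ and $\tanh x_i$. By Frisch's theorem [15], one can also take all real analytic functions on $\mathcal O$ with a given period lattice in $x$.

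**Definition 2.1** (Regular Feedback) A Borel map $\phi:\mathcal O\to U$ is regular if one of the following holds.

(C) $\phi$ is continuous, $f^\phi,\sigma^\phi,L^\phi,S\in\mathcal P^2$, and the first $x$-derivatives of $f^\phi$ and $\sigma^\phi$ are bounded.

(M) $\sigma=\sigma_0$, the matrix $a$ is uniformly positive definite, and the $B_j$ are of first order. Moreover $f-b$ is bounded, $L$ has polynomial growth in $x$ uniformly in $(t,u)$, and $S\in\mathcal P^2$.

Condition (M) places no restriction on $\phi$. In both cases the closed-loop equation has a solution, unique in law, which defines an admissible control. Let $J^\phi$ be its payoff. We call $\phi$ *optimal* if $J^\phi=V$ on $\mathcal O$.

We use the following standard facts about linear equations [16, Sects. 2.8–2.10], [17]. The payoff satisfies

$$\mathcal A^\phi J^\phi+L^\phi=0,\qquad J^\phi(T,\cdot)=S.\tag{4}$$

Under (C), $J^\phi\in C^{1,2}\cap\mathcal P^2$. If the data in (C) belong to $\mathcal P^4$ or $\mathcal P^\infty$, so does $J^\phi$.

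Under (M), $J^\phi\in\mathcal P^1$, it belongs to $W^{1,2}_p$ on bounded subsets of $\mathcal O$ for all $p<\infty$, and (4) holds a.e. Itô's formula applies to such functions, and the state spends no time in Lebesgue null sets. (Unbounded data are handled by truncation and the local $W^{1,2}_p$ estimate. On cylinders of radius $(1+|x|)^{-1}$, that estimate gives the growth of the gradient.)

The same facts hold for the diffusion generated by $P$. The running reward must then be in $\mathcal P^2$ or, under (M), be Borel with polynomial growth.

**Definition 2.2** (Multiplier) A Borel function $y:\mathcal O\to\mathbb R^r$ is a multiplier for $\phi$ if $y$ and

$$h:=L^\phi+\theta^\phi\cdot y\tag{5}$$

have polynomial growth and, for almost every $(t,x)$,

$$L(t,x,u)+\theta(t,x,u)\cdot y(t,x)\le h(t,x)\quad\text{for all }u\in U.\tag{6}$$

Suppose that $\phi$ is interior, that $L$ and $\theta$ are differentiable in $u$, and that the $r\times m$ matrix $\theta_u$ has rank $r$ along $\phi$. Then (6) forces

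$$y=\Gamma^\phi,\qquad \Gamma:=-(\theta_u\theta_u^{\rm T})^{-1}\theta_uL_u.\tag{7}$$

In particular, for $\theta=u$,

$$y=-L_u^\phi,\qquad h=L^\phi-\phi\cdot L_u^\phi.\tag{8}$$

In these cases any equation for $(y,h)$ is an equation for $\phi$ alone.

## 3 Necessary Conditions

Let $\mathcal D_k$ be the $R$-module spanned by the operators $x^\alpha\partial_x^\beta$ with $|\alpha|+|\beta|\le k$. Put $\mathcal D_{-1}=0$ and $\mathcal D=\bigcup_k\mathcal D_k$. Let $\mathcal D[\partial_t]$ be the algebra generated by $\mathcal D$ and $\partial_t$.

By the Leibniz rule, products of elements of $\mathcal D_k$ and $\mathcal D_l$ span $\mathcal D_{k+l}$, and $[\mathcal D_k,\mathcal D_l]\subset\mathcal D_{k+l-1}$. Since $P-\partial_t\in\mathcal D_2$, it follows that

$$[P,\mathcal D_k]\subset\mathcal D_{k+1}.\tag{9}$$

**Lemma 3.1** (Closure) *Under A1 there is a column $G=(G_1,\dots,G_q)^{\rm T}$ of elements of $\mathcal D$, with $G_j=B_j$ for $j\le r$, such that*

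$$G=EB+FP,\qquad PG=CG+GP.\tag{10}$$

*Here $E$ and $F$ have entries in $\mathcal D[\partial_t]$, the first $r$ rows of $(E,F)$ are $(\mathrm{Id},0)$, and the $q\times q$ matrix $C$ has entries in $\mathcal D_1$.*

*Proof* Let $\mathcal I$ be the intersection of $\mathcal D$ with the left ideal of $\mathcal D[\partial_t]$ generated by $P,B_1,\dots,B_r$. It is a left ideal of $\mathcal D$. Put $\mathcal I_k=\mathcal I\cap\mathcal D_k$. If $Q\in\mathcal I_k$, then both $PQ$ and $QP$ belong to the larger ideal. Hence (9) gives $[P,Q]\in\mathcal I_{k+1}$.

The graded ring $\bigoplus_k\mathcal D_k/\mathcal D_{k-1}$ is commutative and is generated over $R$ by the $2n$ classes of $x_i$ and $\partial_i$, all of degree one. By Hilbert's basis theorem it is Noetherian. Its ideal $\bigoplus_k\mathcal I_k/\mathcal I_{k-1}$ is therefore generated in degrees at most $d$, for some $d$. Increase $d$ so that all $B_j$ lie in $\mathcal I_d$.

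An element of degree $d+1$ of this graded ideal is a sum of products of elements of degree one with elements of the ideal of degree $d$. Thus every $Q\in\mathcal I_{d+1}$ can be written as

$$Q=\sum_i(x_iQ_i+\partial_iQ_i')+Q_0,\qquad Q_0,Q_i,Q_i'\in\mathcal I_d.\tag{11}$$

The $R$-module $\mathcal I_d$ is finitely generated, being a submodule of $\mathcal D_d$. Choose generators $G_1,\dots,G_q$, the first $r$ of which are the $B_j$. The first identity in (10) expresses that $G_i\in\mathcal I$. The second follows by applying (11) to $Q=[P,G_i]$. □

From now on, $G,E,F,C$ are any operators with the properties stated in the lemma. They also yield an identity with exactly $r$ rows.

**Lemma 3.2** *There are an integer $N\ge1$, a column $\widetilde M$ with entries in $\mathcal D[\partial_t]$, and $r\times r$ matrices $M_j$ with entries in $\mathcal D_{2N-2j-1}$ such that*

$$MB=\widetilde MP,\qquad M:=P^N\mathrm{Id}-\sum_{j=0}^{N-1}M_jP^j.\tag{12}$$

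*Proof* Define $C_1=C$, $F_1=G$ and

$$C_{k+1}=[P,C_k]+C_kC,\qquad F_{k+1}=PF_k+C_kG.$$

By (9), (10) and induction, $C_k$ has entries in $\mathcal D_k$ and $P^kG=C_kG+F_kP$.

The algebra $\mathcal D[\partial_t]$ is generated by $\mathcal D$ and $P$, so (9) allows us to write $E=\sum_{j=0}^{l}E_jP^j$ with the entries of $E_j$ in $\mathcal D$. Choose $N>2l$ so large that $E_j$ has entries in $\mathcal D_{N-1-2j}$ for each $j$. Let a prime denote the first $r$ rows. Then

$$P^NB=C_N'(EB+FP)+F_N'P.$$

Take $M_j=C_N'E_j$ for $j\le l$, $M_j=0$ for $j>l$, and $\widetilde M=C_N'F+F_N'$. □

We can now write the optimality system. For smooth $y$, $h$ and $S$ it is

$$Y:=Ey-Fh,\qquad PY-CY+Gh=0,\qquad Y(T,\cdot)=GS.\tag{13}$$

For less regular data, extend all functions on $\mathcal O$ by zero, and put $\bar h=h+S\,\delta_T$, where $\delta_T$ is the Dirac mass at $t=T$. The system, including its final conditions, is then

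$$(P-C)(Ey-F\bar h)+G\bar h=0,\tag{14}$$

and its square form is

$$My+\widetilde M\bar h=0.\tag{15}$$

Both are understood in the sense of distributions on $(0,\infty)\times\mathbb R^n$. For this purpose the elements of $R$ that occur are extended smoothly in $t$, with bounded derivatives. The choice of extension is immaterial, and (10) and (12) remain applicable, because a smooth function that vanishes for $0<t\le T$ annihilates every distribution supported in $\{t\le T\}$.

**Theorem 3.1** (Necessary Conditions) *Let A1 hold, and let $\phi$ be a regular optimal feedback. Then $y=BJ^\phi$ is a multiplier for $\phi$, and (14) and (15) hold. If $J^\phi$ is smooth on $\mathcal O$, then (13) holds. If $\phi$ is interior and the conditions for (7) are met, these are systems in $\phi$ alone.*

*Proof* Write $W=J^\phi$ and $y=BW$. By (3)–(5), $PW=-h$. Both $y$ and $h=L^\phi+(\mathcal A^\phi-P)W$ have polynomial growth. For fixed $u\in U$, put

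$$k_u:=\mathcal A^uW+L(\cdot,u)=L(\cdot,u)+\theta(\cdot,u)\cdot y-h.$$

We first prove that $k_u\le0$.

In case (C), $k_u$ is continuous. Suppose that $k_u(t,x)>0$ with $t<T$. Starting from $(t,x)$, use the constant control $u$ until the exit time $\tau$ from a small space-time neighbourhood on which $k_u>0$, and use $\phi$ afterwards. This control is admissible. By Itô's formula its payoff is $W(t,x)+\mathbb E\int_t^\tau k_u\,ds>W(t,x)$, which contradicts optimality.

In case (M), let $\psi=u$ on $\{k_u>0\}$ and $\psi=\phi$ elsewhere. By optimality, $\Delta=W-J^\psi\ge0$. By (4), $\mathcal A^\psi\Delta=k_u^+\ge0$ a.e. and $\Delta(T,\cdot)=0$, so Itô's formula gives $\Delta\le0$. Hence $\Delta=0$ and $k_u^+=0$ a.e. Letting $u$ range over a countable dense subset of $U$ proves (6).

The extension of $W$ by zero satisfies $PW=-\bar h$ and $BW=y$ as distributions. By (10),

$$GW=Ey-F\bar h,\qquad (P-C)GW=GPW=-G\bar h.$$

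This is (14). Applying (12) to $W$ gives (15). If $W$ is smooth, the same computation on $\mathcal O$ gives (13), with $Y=GW$. □

The operators in these systems do not depend on $L$, $S$, $U$, $\theta$ or $\phi$.

The square form retains the structure found in [3]. Count $\partial_t$ as two derivatives, and suppose that the $B_j$ are of first order. Then (12) shows that $\widetilde M$ has order at most $2N-1$. For $t<T$, the $j$th equation of (15) therefore consists of $P^Ny_j$ and terms of lower order. When $m=r$ and $\Gamma_u$ is invertible, this is a semilinear, weakly coupled system for $\phi$.

## 4 Sufficient Conditions

It remains to show that the elimination introduces no spurious solutions.

**Assumption A2** There are $\lambda>0$ and a constant orthogonal projection $\Pi$ such that $\lambda\Pi\le a(t,x)\le\lambda^{-1}\Pi$ on $\mathcal O$.

This covers nondegenerate noise ($\Pi=\mathrm{Id}$), every constant $\sigma_0$, and noise that acts nondegenerately on a fixed group of coordinates. It restricts only the reference operator $P$.

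We have no control over how the first-order terms of $C$ relate to the noise, so the usual energy estimate is not available when $a$ is degenerate. We use analyticity instead.

**Proposition 4.1** (Uniqueness) *Let A1 and A2 hold, and let $C$ be any square matrix with entries in $\mathcal D_1$. If $\Pi=\mathrm{Id}$, the entries above the diagonal may be in $\mathcal D_2$. Let $Z$ be a vector-valued tempered distribution on $\mathbb R^{1+n}$ that vanishes for $t>T$ and satisfies $PZ=CZ$ for $t>0$. Then $Z=0$ for $t>0$.*

*Proof* *Step 1: regularity in time.* Put $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\mathcal H_s=\langle x\rangle^sH^{-s}(\mathbb R^n)$. For some $k$ and $s$, $Z$ is locally $H^{-k}$ in $t$ with values in $\mathcal H_s$. Operators in $\mathcal D_2$ map $\mathcal H_s$ into $\mathcal H_{s+2}$ and depend smoothly on $t$. The equation thus shows that $Z$ is locally $H^{1-k}$ in $t>0$ with values in $\mathcal H_{s+2}$. Iterating, we get $Z\in C^1((0,\infty);\mathcal H_s)$ for a larger $s$. In particular $Z(T)=0$.

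It suffices to find $\delta>0$, independent of $T_1\in(0,T]$, such that $Z(T_1)=0$ implies $Z(t)=0$ for all $t>0$ in $[T_1-\delta,T_1]$. Steps 2–4 treat the case in which all entries of $C$ are in $\mathcal D_1$.

*Step 2: a weight in space.* By A1(a), the finitely many elements of $R$ involved extend to bounded holomorphic functions of $z$ on a tube $\max_j|\operatorname{Im}z_j|<3\rho_0$, with $\rho_0\le1$. The identity $a=\Pi a\Pi$ persists on the tube. After reducing $\rho_0$, we therefore have

$$\operatorname{Re}\big(a(t,z)\eta\cdot\bar\eta\big)\ge\tfrac\lambda2|\Pi\eta|^2,\qquad\eta\in\mathbb C^n.\tag{16}$$

Let $\mu>0$, to be chosen later. Put

$$\tau=T_1-t\le\delta:=\rho_0/\mu,\qquad\kappa=1+\mu\tau,\qquad\rho=\rho_0+\mu\tau,\qquad v=e^{-\kappa|x|^2}Z.$$

Then $\partial_\tau v=\mathcal Lv-\mu|x|^2v$, where $\mathcal L$ is obtained from $P-\partial_t-C$ by replacing $\nabla$ with $\nabla+2\kappa x$. Its formal adjoint has the form

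$$\mathcal L^*=\tfrac12\operatorname{div}(a\nabla\,\cdot)-(\Lambda x+2\kappa ax)\cdot\nabla+\sum_jA_j\partial_j+A_0.\tag{17}$$

The matrices $A_j$ and $A_0$ are holomorphic on the tube, with $|A_j|\le K$ and $|A_0|\le K\langle\operatorname{Re}z\rangle^2$. Since $\kappa\in[1,2]$, the constant $K$ does not depend on $\mu$.

*Step 3: a weight in frequency.* Using the unitary Fourier transform in $x$, define

$$\omega(\zeta)=\sum_{\varepsilon\in\{-1,1\}^n}e^{-2\rho\,\varepsilon\cdot\zeta}=\prod_j2\cosh(2\rho\zeta_j),\qquad\hat\psi=\hat v/\omega,\qquad e(\tau)=\int|\hat v|^2\omega^{-1}d\zeta.$$

For every $\alpha$, $x^\alpha v$ is $C^1$ in $\tau$ with values in $H^{-s}$. Hence $e$ is $C^1$, and $\hat v$ is smooth with polynomially bounded derivatives. It follows that $\psi$ is holomorphic for $\max_j|\operatorname{Im}z_j|<2\rho$, and is rapidly decreasing, with all its derivatives, on smaller tubes.

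Let $\chi$ be holomorphic and rapidly decreasing on a tube of width greater than $\rho$, and put $\chi_\varepsilon(x)=\chi(x+i\rho\varepsilon)$. By Cauchy's theorem, $\hat\chi_\varepsilon=e^{-\rho\varepsilon\cdot\zeta}\hat\chi$. Therefore

$$(v,\chi)=\sum_\varepsilon(\psi_\varepsilon,\chi_\varepsilon)_{L^2},\qquad e=\sum_\varepsilon\|\psi_\varepsilon\|^2.$$

Differentiating $e$ and applying this identity to $\chi=(\mathcal L^*-\mu|x|^2)\psi$, we obtain

$$e'=2\operatorname{Re}\sum_\varepsilon\big(\psi_\varepsilon,((\mathcal L^*-\mu|x|^2)\psi)_\varepsilon\big)-2\mu\int\sum_j\zeta_j\tanh(2\rho\zeta_j)\,\omega|\hat\psi|^2d\zeta.\tag{18}$$

*Step 4: the estimate.* Put

$$e_1=\sum_\varepsilon\int|\zeta||\hat\psi_\varepsilon|^2d\zeta,\qquad e_2=\sum_\varepsilon\big\||x|\psi_\varepsilon\big\|^2,\qquad e_3=\sum_\varepsilon\|\Pi\nabla\psi_\varepsilon\|^2.$$

We bound the contributions to (18) one at a time. Only the constants written $K_\mu$ depend on $\mu$.

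- Since $\zeta_j\tanh(2\rho\zeta_j)\ge|\zeta_j|-1/(2\rho)$, the last term is at most $-2\mu e_1+K_\mu e$.
- The extension of $|x|^2$ to $x+i\rho\varepsilon$ has real part $|x|^2-n\rho^2$. So the term $-\mu|x|^2$ contributes at most $-2\mu e_2+K_\mu e$.
- By integration by parts and (16), the second-order term of (17) contributes at most $-\frac\lambda2e_3$.
- Since $(ax)\cdot\nabla=(ax)\cdot\Pi\nabla$, this term contributes at most $\frac\lambda4e_3+K(e+e_2)$.
- The field $\Lambda x\cdot\nabla$ becomes $\Lambda x\cdot\nabla+i\rho\Lambda\varepsilon\cdot\nabla$. Its first part contributes at most $Ke$, by integration by parts.
- Its second part and the terms $A_j\partial_j$ have bounded Lipschitz coefficients on the shifted planes, by Cauchy's estimates. Such coefficients are multipliers of $H^{1/2}$, so these terms contribute at most $K(e+e_1)$.
- The term $A_0$ contributes at most $K(e+e_2)$.

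Adding these bounds gives

$$e'\le-\tfrac\lambda4e_3+(K-2\mu)(e_1+e_2)+K_\mu e.\tag{19}$$

Choose $\mu=K$. Since $e(0)=0$, Gronwall's inequality gives $e=0$, and hence $Z=0$ on the required interval.

*Step 5: second-order entries.* Let $\Pi=\mathrm{Id}$. Replacing $Z_i$ by $\gamma^{-i}Z_i$, with $0<\gamma<1$, multiplies the entry $C_{ij}$ by $\gamma^{j-i}$. The entries above the diagonal then add to (17) terms of three kinds:

- terms $\partial_i(A_{ij}\partial_j)$ with $|A_{ij}|\le K'\gamma$, where $K'$ does not depend on $\gamma$;
- first-order terms with coefficients $O(\langle x\rangle)$;
- terms of order zero that are $O(\langle x\rangle^2)$.

For small $\gamma$, they contribute at most $\frac\lambda4e_3+K(e+e_2)$ to (19). The conclusion follows as before. □

**Theorem 4.1** (Verification Theorem) *Let A1 and A2 hold. Let $\phi$ be a regular feedback with a multiplier $y$, and in case (C) suppose that $h\in\mathcal P^2$. Assume one of the following:*

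(a) *(14) holds;*

(b) *$y,h,S\in\mathcal P^\infty$ and (13) holds;*

(c) *$\Pi=\mathrm{Id}$ and (15) holds.*

*Then $\phi$ is optimal and $y=BV$ a.e. Moreover, if $\xi^0$ is the diffusion generated by $P$, then*

$$V(t,x)=\mathbb E_{tx}\Big\{\int_t^Th(s,\xi^0(s))\,ds+S(\xi^0(T))\Big\}.\tag{20}$$

*Proof* Let $W$ be the right-hand side of (20). It has the regularity described after (4), and satisfies $PW=-h$ and $W(T,\cdot)=S$. Its extension by zero satisfies $PW=-\bar h$. We claim that $y=BW$.

In case (a), put $Y=Ey-F\bar h$. In case (b), let $Y$ be the extension by zero of the function in (13). In both cases $Y$ is tempered, its first $r$ components are $y$, and $(P-C)Y=-G\bar h$. By (10), $Z=Y-GW$ satisfies $PZ=CZ$. Proposition 4.1 gives $Z=0$, and the first $r$ components of this identity are the claim.

In case (c), (12) and (15) show that $g=y-BW$ satisfies $Mg=0$. Form a vector $Z$ from blocks numbered $j=0,\dots,N-1$, where block $j$ consists of the distributions

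$$x^\alpha\partial_x^\beta P^jg,\qquad|\alpha|+|\beta|\le2(N-1-j).$$

We have

$$P\,x^\alpha\partial_x^\beta P^jg=[P,x^\alpha\partial_x^\beta]P^jg+x^\alpha\partial_x^\beta P^{j+1}g.$$

By (9), the first term is a combination of block $j$ with coefficients in $\mathcal D_1$. For $j<N-1$, the second is a combination of block $j+1$ with coefficients in $\mathcal D_2$. For $j=N-1$, the second is $P^Ng=\sum_lM_lP^lg$. Since $M_l$ has entries in $\mathcal D_{2(N-1-l)+1}$, this is a combination of the blocks with coefficients in $\mathcal D_1$.

Thus $Z$ solves a system whose entries outside $\mathcal D_1$ lie above the diagonal. Proposition 4.1 gives $g=0$, and the claim is proved.

By the claim and (6), for almost every $(t,x)$ and every $u\in U$,

$$\mathcal A^uW+L(\cdot,u)=-h+\theta(\cdot,u)\cdot y+L(\cdot,u)\le0,$$

with equality for $u=\phi(t,x)$. In case (C), both statements hold everywhere by continuity. In case (M), the exceptional null set is not seen by the state.

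Apply Itô's formula to $W$ along an admissible control, up to localizing times $\tau_k\uparrow T$. This gives

$$W(t,x)\ge\mathbb E\Big\{\int_t^{\tau_k}L\,ds+W(\tau_k,\xi(\tau_k))\Big\},$$

with equality for the feedback $\phi$. Since $W$ is continuous with polynomial growth, dominated convergence gives $W\ge J(\cdot\,;u)$ and $W=J^\phi$. □

Together, the two theorems give the characterization.

**Corollary 4.1** *Let A1 and A2 hold, with $m$ and $n$ arbitrary.*

(a) *Let $\theta=u$, let $U$ be open and convex, and let $L$ be concave and differentiable in $u$. A feedback satisfying (C), with $\phi,L_u^\phi\in\mathcal P^2$, is optimal if and only if it solves (14) with $y$ and $h$ given by (8).*

(b) *A feedback satisfying (C), with $\mathcal P^4$ in place of $\mathcal P^2$, is optimal if and only if it has a multiplier that solves (14) and for which $h\in\mathcal P^2$.*

(c) *Under (M), a Borel feedback is optimal if and only if it has a multiplier that solves (14).*

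*If $\Pi=\mathrm{Id}$, the square system (15) may replace (14) in each statement.*

*Proof* In (a), concavity shows that (8) defines a multiplier. It is the only one up to null sets, and $h\in\mathcal P^2$. In (b), $J^\phi\in\mathcal P^4$, so the multiplier of Theorem 3.1 has $h=L^\phi+(\mathcal A^\phi-P)J^\phi\in\mathcal P^2$. Now apply Theorems 3.1 and 4.1. □

**Example 4.1** Let $n=2$, $U=\mathbb R$, $L=\ell(t,x)-u^2/2$ with $\ell,S\in\mathcal P^\infty$, and

$$d\xi_1=u\,ds+dw_1,\qquad d\xi_2=(4+2\sin\xi_1)^{1/2}dw_2.$$

Adding a multiple of $x_2$ to $S$ changes $\partial_2V$ but not the optimal control. So the adjoint variable cannot be expressed through the feedback, as it is in [3].

Here $P=\partial_t+\frac12\partial_1^2+(2+\sin x_1)\partial_2^2$ and $B=\partial_1$. We have

$$[B,P]=\cos x_1\,\partial_2^2,\qquad[B,[B,P]]=-\sin x_1\,\partial_2^2,\qquad[P,\partial_2^2]=0.$$

Thus $G=(\partial_1,\partial_2^2)^{\rm T}$ satisfies (10). Put

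$$h=\ell+\phi^2/2,\qquad\eta=-P\phi-\partial_1h,\qquad Y_2=\eta\cos x_1-(\partial_1\eta-\cos x_1\,\partial_2^2\phi)\sin x_1.$$

A feedback $\phi\in\mathcal P^\infty$ with bounded $x$-gradient is optimal if and only if

$$\eta=Y_2\cos x_1,\qquad PY_2+\partial_2^2h=0,\qquad\phi(T,\cdot)=\partial_1S,\qquad Y_2(T,\cdot)=\partial_2^2S.$$

When the whole gradient can be recovered, neither A1 nor A2 is needed. In the next statement we write $B=\beta\nabla$, where $\beta$ is a matrix of operators of order at most one.

**Proposition 4.2** (Smooth Coefficients) *Let $b$, $\sigma_0$ and the coefficients of $B$ belong to $\mathcal P^\infty$, with $b_x$ and $(\sigma_0)_x$ bounded. Suppose that*

$$\nabla=EB+FP\tag{21}$$

*for some differential operators $E,F$ with smooth coefficients. Let $\phi$ satisfy (C) with $\mathcal P^\infty$ in place of $\mathcal P^2$. Then $\phi$ is optimal if and only if it has a smooth multiplier for which $h$ and $Y=Ey-Fh$ belong to $\mathcal P^\infty$ and satisfy*

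$$PY_i+\partial_ib\cdot Y+\operatorname{Tr}\big((\partial_i\sigma_0)^{\rm T}Y_x\sigma_0\big)+\partial_ih=0\quad(1\le i\le n),\qquad Y(T,\cdot)=S_x,\qquad y=\beta Y.\tag{22}$$

*Proof* Let $\phi$ be optimal. The proof of (6) in case (C) does not use A1, so $y=BJ^\phi$ is a multiplier. By (21), $Y=J_x^\phi$. Differentiating $PJ^\phi=-h$ gives (22).

Conversely, let $W$ be the right-hand side of (20). Then $Z=Y-W_x$ vanishes at $t=T$ and satisfies $|PZ|\le K(|Z|+|Z_x\sigma_0|)$. Hence

$$P|Z|^2=2Z\cdot PZ+|Z_x\sigma_0|^2\ge-K'|Z|^2.$$

The process $e^{K's}|Z(s,\xi^0(s))|^2$ is therefore a submartingale with final value zero, so $Z=0$. Thus $y=\beta W_x=BW$, and the last part of the proof of Theorem 4.1 applies. □

For $b=0$, $B=\nabla$ and $\theta=f$, condition (21) is trivial and $Y=y$. Since $Y_x$ is symmetric for a solution, (22) becomes the conservative system (20) of [3].

**Remark 4.1** Condition (21) is generic even with one control. Let $B_1$ be a nowhere vanishing smooth vector field, periodic in $x$. Then (21) holds for an open dense set of smooth periodic pairs $(b,a)$ with $a>0$, with $E$ and $F$ of order at most $n(n+5)/2+2$.

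To see this, put $Q_0=P$ and $Q_{k+1}=[B_1,Q_k]$. For $k\ge1$, $Q_k$ is an operator in $x$ of order at most two with no term of order zero. At each point, such operators form a space of dimension $D=n(n+3)/2$. By induction, $Q_k$ has the form $EB_1+FP$ with $E,F$ of order at most $k+1$. So (21) holds whenever $Q_1,\dots,Q_{k_0}$ span that space at every point, where $k_0=D+n+1$.

In local coordinates that preserve $t$ and turn $B_1$ into $\partial_1$, the coefficients of $Q_k$ are the $k$th $x_1$-derivatives of those of $P$. The $D\times k_0$ matrix of these coefficients is therefore a submersive function of the jet of $(b,a)$. Matrices of rank less than $D$ have codimension $k_0-D+1=n+2$, which exceeds the dimension $n+1$ of space-time. Thom's transversality theorem gives density, and compactness gives openness.

## 5 Limits of Local Characterizations

Fix the dynamics, with $U=\mathbb R$. Consider rewards $L,S$ and feedbacks $\phi$ that are smooth, with all derivatives of polynomial growth, such that $L$ is strictly concave in $u$ and (C) holds.

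A *local test* is a condition at each point $(t,x)\in\mathcal O$. It may depend only on $\phi$ and $L$ near $(t,x)$ and, when $t=T$, on $S$ near $x$. It has *order $k$* if it involves $\phi$ only through its derivatives of order at most $k$ at $(t,x)$. It is *exact* if $\phi$ passes it at every point precisely when $\phi$ is optimal. For affine dynamics under A1 and A2, the system (13) with (8) is an exact test of finite order.

**Proposition 5.1** *Let $n=2$, $m=1$ and $\sigma=\mathrm{Id}$.*

(a) *If $f=(u,\chi(x_2)\sin x_1)$, with $0\ne\chi\in C_c^\infty((2,3))$, there is no exact local test.*

(b) *If $f=(u,(T-t)^kx_1)$, there is no exact local test of order $k$.*

(c) *If $f=(u,u^2/2)$, there is no exact local test.*

*Proof* In each case we exhibit a nonoptimal feedback that any exact test of the stated kind would accept. The optimality claims follow by substituting the indicated functions in the Bellman equation.

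(a) Take $0\le g\in C_c^\infty((-1,1))$ with $g\ne0$, and put $L=g(x_2)-u^2/2$ and $S=0$. Let $v(t,x_2)$ be the bounded solution of

$$v_t+\tfrac12\partial_2^2v+g=0,\qquad v(T,\cdot)=0.$$

The heat kernel formula gives $\partial_2v<0$ for $x_2>1$ and $t<T$.

The feedback $\phi=0$ is optimal for $L_1=-u^2/2$, with value $0$. It is also optimal for $L_2=L-\chi\sin x_1\,\partial_2v$, with value $v$. Since $L=L_1$ for $x_2>1$ and $L=L_2$ for $x_2<2$, it passes the test for $L$ everywhere.

If it were optimal for $L$, (6) would give $\partial_1J^\phi=0$. Equation (4) at $x_1=0$ would then give $J^\phi=v$. At the other values of $x_1$ it would give $\chi\,\partial_2v=0$, a contradiction.

(b) Take $L=-u^2/2$ and $S=cx_2$, with $c\in\{0,1\}$. The optimal feedback is $\phi_c(t)=c(T-t)^{k+1}/(k+1)$, and

$$V=cx_2+\phi_c(t)x_1+\tfrac12\int_t^T\phi_c^2\,ds.$$

Test $\phi_1$ in the problem with $c=0$. It passes for $t<T$, where the test does not involve $S$. It passes at $t=T$, where its derivatives up to order $k$ agree with those of $\phi_0$. Its payoff is negative for $t<T$, so it is not optimal.

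(c) Let $\ell(t)\not\equiv0$ be smooth and vanish near $T$, and put $p(t)=\int_t^T\ell\,ds$. Take $L=\ell(t)x_1-u^2/2$ and $S=-cx_2$, with $c\in\{0,1\}$. Then

$$\phi_c=\frac{p}{1+c},\qquad V=p(t)x_1-cx_2+\frac1{2(1+c)}\int_t^Tp^2\,ds.$$

The two feedbacks coincide near $t=T$, so $\phi_1$ passes the test for $c=0$ as in (b). In that problem it loses $\frac18\int_0^Tp^2\,ds>0$ from time zero. □

Part (a) shows that A1 cannot be replaced by smoothness, even for autonomous affine dynamics with additive nondegenerate noise and $f_u$ of full rank. Hence the theorems of [3] have no unconditional extension to $m<n$.

Part (b) satisfies A1 and A2. It shows that no number of differentiations depending only on $m$ and $n$, such as $n-m+1$, yields a characterization in general.

Part (c) also satisfies A1 and A2, with $B=\nabla$ and $\theta=f$, so Corollary 4.1(b) applies to it. There $\theta_u$ has rank $1<r$, and the multiplier cannot be eliminated by any local procedure.

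## 6 Conclusions

Under A1 and A2, a local system of finite order characterizes the optimal feedbacks in the classes of Corollary 4.1, whatever the numbers of controls and states. The method does not solve for the adjoint variable. It uses a finite family of derivatives of the value function that can be computed from the feedback and its multiplier, and that is closed under the reference dynamics. For nondegenerate reference noise, the system can be taken square and parabolic.

Two cases are not settled here. One is the infinite horizon. The other is sufficiency when A2 and (21) both fail, for instance when the range of the reference noise varies with the state. In that case Theorem 3.1 still gives necessary conditions under A1, but we do not know whether they are sufficient.
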